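\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\bN}{\mathbb N}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\nact}{n^{\mathsf{act}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

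\title{A Dichotomy for Strong Multigroup Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multigroup robust algorithm (Hu, Peale and Shen, 2024) prevents corruption outside a
subpopulation from moving that subpopulation's average prediction. The predictions of its
individual members, and the decisions based on them, remain unprotected. We determine what
their protection costs for every complement-closed family of groups. The sample complexity
is characterized, up to polynomial factors and a quadratic change of scale, by a new growth
function that counts routes through reversible networks of group-membership tests. This
function obeys a dichotomy. For a family of finite VC dimension that contains two
independent orders of unbounded length, error $\eps$ takes $\exp(\eps^{-\Theta(1)})$
samples. For every family without such orders, $\exp(O(\log^2(1/\eps)))$ samples suffice,
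and this bound is attained. In particular, any fixed number of categorical attributes
together with one numerical attribute can be protected at polynomial cost, while thresholds
on two numerical attributes cannot. The same classification holds for the post-processed
actions of an omnipredictor, which answers a question of Hu, Peale and Shen.
\end{abstract}

\section{Introduction}

A model trained on pooled data exposes each subpopulation to the defects of everyone
else's data. \citet{hps} proposed \emph{multigroup robustness} to limit this exposure.
Given a family $\cC$ of overlapping groups, they require the average prediction on each
$C\in\cC$ to change by little more than the amount of corruption inside $C$. They achieve
this with $\mathrm{poly}(1/\eps)\log|\cC|$ samples, whatever the structure of $\cC$.

An average says little about how a group is treated. If half of a group is labeled $1$,
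then replacing perfect predictions by their opposites leaves the average unchanged. Even
the fraction of the group whose prediction clears a decision threshold is not controlled.
\citet[Section~6.3]{hps} raise this issue, and leave open whether robustness can be
extended to the actions derived from a predictor.

\paragraph{From averages to individuals}
Let $p$ and $p'$ be the predictors learned from a clean dataset $S$ and from a corrupted
dataset $S'$ of comparable size. We call an algorithm \emph{strongly multigroup robust} if
\[
 \bE\big[(p(x)-p'(x))^2\,\one[x\in C]\big]\le 2\,\dist_C(S,S')+O(\eps)
 \qquad\text{for all }C\in\cC,
\]
where $\dist_C$ is the number of edits inside $C$ divided by $|S|$. Each group then
receives nearly the predictions it would have received had nobody else contributed data.
For a few disjoint groups, one can train separate models. For overlapping groups, the
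separate models would have to agree wherever they overlap. We ask which families admit such
an algorithm, and with how many samples.

\paragraph{A dichotomy}
Say that $\cC$ \emph{contains a $g$-grid} if it can express the thresholds on both
coordinates of a $g\times g$ array of individuals. Let $\cC$ be closed under complement and
have finite VC dimension, without which the task is impossible. We prove that exactly one
of the following holds.
\begin{enumerate}
\item $\cC$ contains arbitrarily large grids, and the sample complexity is
$\exp(\eps^{-\Theta(1)})$.
\item $\cC$ does not, and the sample complexity is at most $\exp(O(\log^2(1/\eps)))$.
\end{enumerate}
The Sauer--Shelah lemma suggests that the second bound should be polynomial. This is false:
we construct a family on which it is tight. The first case includes thresholds on two
numerical attributes, such as age and income. Its lower bound holds even if the adversary
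only deletes data, and even if we only wish to protect the acceptance rates of groups whose
data is untouched.

\paragraph{Connections to reversible computation}
A robust algorithm barely notices when a dataset is split along a group, or when two
datasets separated by a group are merged. Combining these steps, two datasets can
\emph{swap} their members in $C$. A network of swaps can turn datasets with constant labels
into datasets with random labels, and the algorithm must still predict well on the latter.
The strength of this argument is measured by a quantity $K_\cC(H)$, the largest number of
routes per wire in a network of depth $H$.

\paragraph{Achieving strong robustness}
We show that these networks are the only obstruction. Linear programming duality turns a
bound on $K_\cC(H)$ into a complexity measure on decision trees that is almost preserved by
every swap. Loss minimization with this measure as a regularizer then almost separates into
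a problem inside $C$ and a problem outside $C$, for all $C\in\cC$ at once.

\subsection{Our Contributions}
\begin{itemize}
\item We characterize the sample complexity of strong robustness, and of robustness for
actions, for each family $\cC$ in terms of $K_\cC$ (Theorem~\ref{thm:char}).
\item We give an algorithm that attains the upper bound and competes on every group with
any finite benchmark class. A second instance of it is an omnipredictor whose
post-processed actions are all robust (Section~\ref{sec:alg}).
\item We prove that $K_\cC$ is either exponential or at most quasi-polynomial, according to
whether $\cC$ contains large grids, and that this gap is sharp
(Theorems~\ref{thm:gap} and~\ref{thm:sharp}).
\item We prove polynomial bounds for all families of finite Littlestone dimension, and for
intersections of categorical attributes with one order or hierarchy
(Section~\ref{sec:poly}).
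\end{itemize}
Our results concern sample complexity, and we do not claim computational efficiency. Proofs
omitted from the main text are in Appendix~\ref{app}.

\section{Related Work}

\paragraph{Multigroup Robustness and Fairness}
The closest work is that of \citet{hps}, who derive robustness of group averages from
multiaccuracy \citep{hkrr}. Multigroup learning \citep{ry,th,bdh} bounds the loss of each
group relative to a benchmark, and omniprediction \citep{omni} does so for many losses at
once. For these goals, finite VC dimension is enough for polynomial sample complexity. They
do not require predictors trained on different datasets to agree, and we are not aware of
published sample complexity bounds for the two notions studied here. Our calibration
argument follows \citet{lossmc}, who obtain multicalibration from loss minimization over
large classes, and \citet{swap}, who relate it to relabelings of the predictions.

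\paragraph{Model Agreement}
\citet{anchor} bound the disagreement of two models by comparing both with their midpoint,
and we use the same comparison. Their models are trained on a common distribution. For
networks and trees their midpoint has twice the size or depth, which leads to worst-case
bounds exponential in $1/\eps$. Our datasets agree only on an unknown group, and our
regularizer is designed to avoid the doubling whenever $\cC$ allows it.

\paragraph{Amortized Complexity}
Our lower bound adapts to learning algorithms an averaging argument of \citet{razborov} for
submodular complexity measures, which \citet{potechin} turned into a construction of
amortized branching programs. \citet{rz} prove a general duality between amortized circuit
size and formal complexity measures. Lemma~\ref{lem:omega} is a duality of the same kind,
but it produces a single measure that dominates the sizes of all trees at once.

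\paragraph{Orders in Set Systems}
Grids are finite versions of Shelah's patterns of two independent orders. These are studied
by \citet{gh}, from whom we also take the rank in Section~\ref{sec:poly}.
Lemma~\ref{lem:chain} refines the extraction of orders from trees due to \citet{hodges};
see also \citet{almm}. Lemma~\ref{lem:overlay} is an analogue for decision trees of the
theorem of \citet{mt}. We prove all the combinatorial statements that we use about grids
and trees.

\section{Preliminaries and Notation}

The domain $X$ is countable. Throughout, $\cC\subseteq2^X$ contains $X$ and is closed under
complement, and $d$ is its VC dimension. We write $\one_C$ for $\one[x\in C]$. A dataset is
a finite sequence of labeled examples, and $S\cap C$ is the subsequence with $x\in C$. We
set
\[
 \dist_C(S,S')=\frac{|(S\,\triangle\,S')\cap C|}{|S|},
\]
where $\triangle$ is the symmetric difference of multisets of labeled examples. Thus an
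insertion or a deletion counts once, and a label flip counts twice. Algorithms are
deterministic.

A \emph{tree} is a finite binary decision tree that tests membership in a group of $\cC$ at
each internal node. The \emph{cell} of a node is the set of points that reach it, and $|T|$
is the number of leaves of $T$ with nonempty cells. We write $\bullet$ for the one-leaf
tree and $[C;T,T']$ for the tree that tests $C$, runs $T$ inside $C$, and runs $T'$ outside
$C$.

\section{Strong Multigroup Robustness}

Our definitions keep the adversary of \citet{hps}, who sees the clean sample and may
replace it by anything. The factor $1+m/n$ below also appears in their guarantees.

\begin{definition}[Strong Multigroup Robustness]
An algorithm $\cA$ with outputs in $[0,1]^X$ is \emph{$(\cC,n_0,\eps)$-strongly robust} if,
for every distribution $\cD_X$ and every $n\ge n_0$, the following holds with probability
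at least $1-\eps$ over i.i.d.\ $x_1,\dots,x_n\sim\cD_X$. For every labeling $S$ of these
points, every dataset $S'$ of any size $m$, and every $C\in\cC$, the predictors $p=\cA(S)$
and $p'=\cA(S')$ satisfy
\[
 \bE_{\cD_X}\big[(p-p')^2\one_C\big]\le2\,\dist_C(S,S')+(1+m/n)\,\eps .
\]
The algorithm \emph{competes with} $\cP\subseteq[0,1]^X$ if, for every distribution $\cD$
on $X\times\{0,1\}$ and every $n\ge n_0$, with probability at least $1-\eps$ over
$S\sim\cD^n$,
\[
 \bE_\cD\big[((p-y)^2-(h-y)^2)\one_C\big]\le\eps\qquad\text{for all }h\in\cP,\ C\in\cC .
\]
We write $n_\cC(\eps)$ for the least $n_0$ at which some strongly robust algorithm competes
with the two constants $0$ and $1$.
\end{definition}

Some accuracy requirement is needed to exclude algorithms that ignore their input. We have
chosen a weak one, and our upper bound allows any finite $\cP$. For actions, we make both
requirements weak.

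\begin{definition}[Multigroup Robustness for Actions]
Consider an algorithm that outputs a probability $q(x)$ of accepting each $x$. It is
\emph{$(\cC,n_0,\eps)$-action robust} if, with the same quantifiers as for strong
robustness,
\[
 \big|\bE_{\cD_X}[(q-q')\one_C]\big|\le(1+m/n)\,\eps
 \qquad\text{whenever }\dist_C(S,S')=0 .
\]
It is \emph{useful} if, for every $\cD$ and $n\ge n_0$, its expected classification error
exceeds that of the better constant decision by at most $1/50$. We write $\nact_\cC(\eps)$
for the least $n_0$ at which some algorithm has both properties.
\end{definition}

This is the original requirement on group averages, applied to decisions and restricted to
uncorrupted groups.

\section{Sample Complexity from Swap Networks}\label{sec:char}

\begin{definition}[Swap Growth Function]
A \emph{swap network} of width $W$ and depth $H$ has $W$ wires and $H$ layers. A layer
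consists of gates $(\{i,j\},C)$ on disjoint pairs of wires, with $C\in\cC$. An individual
$x$ who meets such a gate moves to the other wire of the pair if $x\in C$. In all other
cases $x$ stays on its wire. A \emph{route} is a sequence of wires $(w_0,\dots,w_H)$ that is
followed by some $x\in X$ started on $w_0$. The \emph{swap growth function} is
\[
 K_\cC(H)=\sup\frac{\text{number of routes}}{W},
\]
where the supremum is over networks of depth $\lfloor H\rfloor$ and any width.
\end{definition}

The function $K_\cC$ is nondecreasing, and $1\le K_\cC(H)\le2^H$. For fixed $x$, each layer
permutes the wires. Hence $x$ and its wire at any one time determine its whole route.
Tracing backward from wire $i$ at time $t$ is a decision tree $T^-_{i,t}$ of depth at most
$t$. We have $T^-_{i,0}=\bullet$, a wire without a gate keeps its tree, and a gate
$(\{i,j\},C)$ in layer $t$ gives
\begin{equation}\label{eq:back}
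 T^-_{i,t}=[C;\,T^-_{j,t-1},\,T^-_{i,t-1}].
\end{equation}
The nonempty leaves of $T^-_{i,t}$ correspond to the routes through the first $t$ layers
that end on wire $i$. The forward tree $T^+_{i,t}$ is defined in the same way from the
remaining layers.

\begin{theorem}[Characterization]\label{thm:char}
There is an absolute constant $c$ such that, for every $\cC$ with $d<\infty$ and every
$0<\eps\le10^{-4}$,
\begin{align*}
 \sqrt\eps\;K_\cC\Big(\frac1{100\sqrt\eps}\Big)&\ \le\ n_\cC(\eps)\ \le\
 \frac{cd}{\eps^4}\,K_\cC\Big(\frac c\eps\Big),\\
 \frac\eps{50}\,K_\cC\Big(\frac1{100\eps}\Big)&\ \le\ \nact_\cC(\eps)\ \le\
 \frac{cd}{\eps^8}\,K_\cC\Big(\frac c{\eps^2}\Big).
\end{align*}
If $d=\infty$, both sample complexities are infinite.
\end{theorem}

The upper bounds are Corollaries~\ref{cor:strong} and~\ref{cor:omni}. The remaining claims
follow from Theorem~\ref{thm:lower}.

\subsection{Few Routes Give an Almost Additive Complexity Measure}

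Fix an integer $H\ge2$ and write $K=K_\cC(H)$. Let $\cT_H$ be the set of trees of depth at
most $H$, and let $\langle C;T,T'\rangle$ be $[C;T,T']$ truncated to depth $H$. When two
trees swap their behavior on $C$, their total number of nonempty leaves can double. The
next lemma replaces the number of leaves by a measure that grows only additively.

\begin{lemma}[Duality]\label{lem:omega}
There is a function $\Gamma:\cT_H\to\bR$ such that, for all $T,T'\in\cT_H$ and $C\in\cC$,
\begin{gather}
 \Gamma(T)\ge|T|,\qquad\Gamma(\bullet)\le K,\label{eq:dom}\\
 \Gamma(\langle C;T,T'\rangle)+\Gamma(\langle C;T',T\rangle)
 \le\Gamma(T)+\Gamma(T')+2K.\label{eq:swap}
\end{gather}
\end{lemma}

The proof reads a certificate of infeasibility for these linear inequalities as a network
with more than $K$ routes per wire.

\subsection{Achieving Strong Multigroup Robustness}\label{sec:alg}

One algorithm handles both predictions and actions. Let $\cZ$ be a convex subset of a
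Euclidean unit ball, let $Y$ be a finite label set, and let $\cP$ be a finite nonempty set
of maps $X\to\cZ$. We use a loss $\ell:\cZ\times Y\to[0,1]$ of the form
\[
 \ell(a,y)=\alpha\|a\|^2+\psi_y(a),\qquad0<\alpha\le1,\quad\psi_y\text{ affine}.
\]
An \emph{annotated tree} is a tree $T\in\cT_H$ with a member of $\cP$ at every node,
internal nodes included. Let $T^{(j)}(x)$ be the value at $x$ of the annotation at depth
$j$ on the path of $x$, or of the leaf annotation if the path is shorter. A \emph{forest}
$\pi$ is a finitely supported distribution on annotated trees. Its predictor and complexity
are
\[
 p_\pi(x)=\bE_{T\sim\pi}\Big[\frac1{H+1}\sum_{j=0}^HT^{(j)}(x)\Big],
 \qquad\Gamma(\pi)=\bE_{T\sim\pi}[\Gamma(T)].
\]
Because we average over depths, adding a root and truncating changes the predictor by only
$O(1/H)$. For $\sigma:\cP\to\cP$, let $\pi^\sigma$ be the forest obtained by applying
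$\sigma$ to every annotation.

\begin{algorithm}[ht]
\caption{Swap-Regularized Forest}\label{alg}
\textbf{Parameters:} $H$, $\cP$, $\ell$, the measure $\Gamma$ of Lemma~\ref{lem:omega}, and
$\Lambda=H^3(d+\ln|\cP|)$\\
\textbf{Input:} a dataset $S$\\
Choose a forest $\pi$ for which
$F_S(\pi)=\sum_{(x,y)\in S}\ell(p_\pi(x),y)+\Lambda\,\Gamma(\pi)$
is within $1$ of $\inf F_S$\\
\textbf{Return:} $p_\pi$
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $n\ge H^4(d+\ln|\cP|)\,K_\cC(H)$. Algorithm~\ref{alg} has the following guarantees, with
absolute implied constants.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-H}$ over $x_1,\dots,x_n\sim\cD_X$, for every
labeling $S$, every $S'$ of any size $m$, and every $C\in\cC$, its outputs satisfy
\[
 \alpha\,\bE_{\cD_X}\big[\|p-p'\|^2\one_C\big]\le2\,\dist_C(S,S')+O\Big(\frac{1+m/n}H\Big).
\]
\item[(ii)] With probability at least $1-e^{-H}$ over $S\sim\cD^n$, for all $C\in\cC$ and
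$\sigma:\cP\to\cP$,
\[
 \bE_\cD\big[(\ell(p_\pi(x),y)-\ell(p_{\pi^\sigma}(x),y))\one_C\big]\le O(1/H).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:strong}
For every finite $\cP\subseteq[0,1]^X$ there is a $(\cC,n_0,\eps)$-strongly robust
algorithm that competes with $\cP$, with
$n_0=O(\eps^{-4}(d+\ln|\cP|))\,K_\cC(O(1/\eps))$.
\end{corollary}

\begin{proof}
Take $\cZ=[0,1]$, $\ell(a,y)=(a-y)^2$, $\alpha=1$, and $H$ a large multiple of $1/\eps$.
In (ii), let $\sigma$ be the constant map with value $h\in\cP$, so that $p_{\pi^\sigma}=h$.
\end{proof}

\begin{corollary}[Robust Omniprediction]\label{cor:omni}
Let $k\ge2$, $H\ge k^2$, $V=\{0,1/k,\dots,1\}$ and $n\ge H^4(d+\ln(k+1))K_\cC(H)$. There is
an algorithm that outputs a distribution $p(x)$ on $V$ for each $x$ and has the following
guarantees, with the probabilities and quantifiers of Theorem~\ref{thm:upper}.
\begin{enumerate}
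\item[(i)] The total variation distance satisfies
\[
 \bE_{\cD_X}\big[\mathrm{TV}(p(x),p'(x))\one_C\big]
 \le O(k^{3/2})\sqrt{\dist_C(S,S')+(1+m/n)/H}.
\]
The same bound holds after any post-processing of the prediction $\mathbf v\sim p(x)$.
\item[(ii)] The prediction is multicalibrated:
$\sum_{v\in V}|\bE[(y-v)\one[\mathbf v=v]\one_C]|=O(1/k)$. For every $[0,1]$-valued loss
$L$ on a finite action set, with best response $a^*(v)$ to $y\sim\mathrm{Ber}(v)$, and for
every action $a$, we have $\bE[(L(a^*(\mathbf v),y)-L(a,y))\one_C]\le O(1/k)$.
\end{enumerate}
In particular, $\nact_\cC(\eps)\le O(d\eps^{-8})\,K_\cC(O(\eps^{-2}))$.
\end{corollary}

\begin{remark}[Multi-class labels]
Take $\cZ$ to be the simplex on $Y$ and $\ell(a,y)=\frac12\|a-e_y\|^2$.
Theorem~\ref{thm:upper} then gives strong robustness in Euclidean distance for multi-class
prediction. The sample size depends on $|\cP|$ but not otherwise on the number of classes.
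\end{remark}

\subsection{Lower Bounds}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $0<\eps\le10^{-4}$. Then $n_\cC(\eps)\ge K_\cC(H)/(30H)$ for
$H=\lfloor1/(100\sqrt\eps)\rfloor$, and $\nact_\cC(\eps)\ge K_\cC(H)/(5000H)$ for
$H=\lfloor1/(100\eps)\rfloor$. Both are infinite if $d=\infty$.
\end{theorem}

The proof uses robustness only for $S'=S\cap C$, that is, against an adversary who deletes
everything outside the group. Weakening the dependence on $\dist_C$ in our definitions
would therefore not change the characterization.

\section{Classifying Families of Groups}\label{sec:class}

\subsection{The Gap Theorem}

\begin{definition}[Grid]
A \emph{$g$-grid} in $\cC$ consists of groups $A_1,\dots,A_g,B_1,\dots,B_g$ and points
$x_{ij}$ such that, for all $i,j,k\in[g]$,
\[
 x_{ij}\in A_k\iff i\le k,\qquad\qquad x_{ij}\in B_k\iff j\le k .
\]
\end{definition}

A shattered set of $g^2$ points gives a $g$-grid, so a family with no $g$-grid has $d<g^2$.
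Grids yield many routes through a discrete version of the baker's map.

\begin{lemma}\label{lem:baker}
If $\cC$ contains a $2^t$-grid, then $K_\cC(2t)\ge2^t$.
\end{lemma}

For the converse, we cut a network in the middle. A route is a past and a future that some
individual has in common. In general, the number of such pairs can be the product of the
numbers of pasts and futures. Without grids, it is close to their sum.

\begin{lemma}[Overlaying Two Trees]\label{lem:overlay}
For every $g$ there is a constant $c_g$ with the following property. If $\cC$ has no
$g$-grid and $T,T'$ have depth at most $h$, where $h\ge1$, then at most
$(h+1)^{c_g}(|T|+|T'|)$ pairs of a leaf of $T$ and a leaf of $T'$ have intersecting cells.
\end{lemma}

\begin{theorem}[Dichotomy]\label{thm:gap}
Let $d<\infty$, and let implied constants depend on $\cC$.
\begin{enumerate}
\item If $\cC$ contains a $g$-grid for every $g$, then $K_\cC(H)=2^{\Theta(H)}$. Both
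$n_\cC(\eps)$ and $\nact_\cC(\eps)$ are $\exp(\eps^{-\Theta(1)})$.
\item Otherwise $K_\cC(H)\le2^{O(\log^2H)}$. Both $n_\cC(\eps)$ and $\nact_\cC(\eps)$ are
at most $\exp(O(\log^2(1/\eps)))$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:char}, it suffices to bound $K_\cC$. The first case follows from
Lemma~\ref{lem:baker} and $K_\cC(H)\le2^H$. In the second case, consider a network of depth
$2h$. The routes that are on wire $i$ at time $h$ correspond to the pairs of leaves of
$T^-_{i,h}$ and $T^+_{i,h}$ with intersecting cells. Each of $\sum_i|T^-_{i,h}|$ and
$\sum_i|T^+_{i,h}|$ counts the routes of a network of depth $h$. Lemma~\ref{lem:overlay}
therefore gives
\[
 K_\cC(2h)\le2(h+1)^{c_g}K_\cC(h).
\]
Hence $\log_2K_\cC(2^j)\le1+\sum_{i<j}(1+c_g(i+1))=O(j^2)$, and the claim follows by
monotonicity.
\end{proof}

\subsection{The Gap Is Sharp}

\begin{theorem}\label{thm:sharp}
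There is a family $\cC$ with no $6$-grid and with $K_\cC(H)=2^{\Theta(\log^2H)}$. For this
family, $n_\cC(\eps)$ and $\nact_\cC(\eps)$ are both $\exp(\Theta(\log^2(1/\eps)))$.
\end{theorem}

In the construction, an individual carries $k$ variables, and the $j$th variable takes
$2^j$ values. A network reads the $j$th variable once every $2^{j+1}$ steps. It can thus
distinguish $2^{\Omega(k^2)}$ individuals per wire in depth $O(k2^k)$. On the other hand,
the variables read just before and just after any time interval are almost the same, and
this rules out two independent orders.

\subsection{Families with Polynomial Sample Complexity}\label{sec:poly}

Define the \emph{rank} of $D\subseteq X$ as follows. The empty set has rank $-1$, and
nonempty sets have rank at least $0$. For $s\ge0$, we have $\rk(D)\ge s+1$ if some two
groups divide $D$ into four parts that each have rank at least $s$. Rank is monotone under
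inclusion.

\begin{theorem}\label{thm:poly}
Let $H\ge1$ be an integer.
\begin{enumerate}
\item[(i)] If $\rk(X)=r<\infty$, then $K_\cC(H)\le4H(2H^2)^r$.
\item[(ii)] If every group of $\cC'$ is a Boolean function of $b$ groups of $\cC$, then
$K_{\cC'}(H)\le2^bK_\cC((2b+1)H)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:poly}
Both sample complexities are polynomial in $1/\eps$ in each of the following cases.
\begin{enumerate}
\item $\cC$ has finite Littlestone dimension.
\item $X=\bN^k\times X_0$ with $k\ge1$, and $\cC$ consists of the Boolean functions of a
fixed number of basic groups. The basic groups are the sets $\{x:x_i=a\}$ for $i\le k$, and
the members of one laminar family on $X_0$, such as the thresholds of an order or a
hierarchy of any depth.
\end{enumerate}
In the second case, both are $\eps^{-\Theta(k)}$ as $\eps\to0$.
\end{corollary}

In contrast, the thresholds on the two coordinates of $\bN^2$ contain every grid, so they
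fall in the exponential case of Theorem~\ref{thm:gap}.

\section{Discussion and Future Work}

The cost of protecting group averages is controlled by the number of groups. The cost of
protecting individuals and decisions depends on how the groups cross, and $K_\cC$ measures
this. Three questions remain. First, the arguments of $K_\cC$ in the two sides of
Theorem~\ref{thm:char} differ quadratically. This does not affect whether a family is
polynomial, quasi-polynomial or exponential, but it leaves the exact exponents open.
Second, the sample complexity is polynomial exactly when $K_\cC$ is, but we have no
description of these families by forbidden patterns. Third, Algorithm~\ref{alg} optimizes
over all forests. It would be valuable to achieve its guarantees in polynomial time for the
families of Corollary~\ref{cor:poly}.

\appendix
\section{Missing Proofs}\label{app}

\subsection{Section~\ref{sec:char}: Upper Bounds}

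\begin{proof}[Proof of Lemma~\ref{lem:omega}]
First allow only the groups of a finite subfamily of $\cC$. Then \eqref{eq:dom} and
\eqref{eq:swap} form a finite linear system whose coefficient matrix is integral. Suppose
that it is infeasible. By Farkas' lemma, some nonnegative combination of the inequalities
cancels every variable and yields a false statement. The combinations that cancel every
variable form a rational cone, so we may take the multipliers to be integers.

We obtain a multiset $Z$ of trees, an integer $s\ge0$, and a list of $g$ triples
$(C,T,T')$. Call $T,T'$ the inputs of a triple, and call $\langle C;T,T'\rangle$ and
$\langle C;T',T\rangle$ its outputs. Cancellation is the equality of multisets
\[
 M:=Z\uplus\{\text{all inputs}\}=\{s\text{ copies of }\bullet\}\uplus\{\text{all outputs}\},
\]
and falsity means that $\sum_{T\in Z}|T|>K(s+2g)=K|M|$. In particular $|Z|=s$.

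We build a network on $|M|$ wires. At each time the wires are tagged bijectively by the
elements of $M$, and the first tagging is arbitrary. To form a layer, assign to each triple
$(C,T,T')$ its own pair of wires $i,j$ tagged $T,T'$, using the first description of $M$.
Place the gate $(\{i,j\},C)$, retag $i$ by $\langle C;T',T\rangle$, and retag $j$ by
$\langle C;T,T'\rangle$. Retag the other $s$ wires by $\bullet$. By the second description,
the tags again form $M$. Repeat this $H$ times.

By \eqref{eq:back} and induction on $t\le H$, the partition of $X$ given by $T^-_{i,t}$
refines the partition given by the tag of wire $i$ at time $t$, truncated to depth $t$. The
number of routes is therefore
\[
 \sum_i|T^-_{i,H}|\ge\sum_{T\in M}|T|>K|M|,
\]
which contradicts the definition of $K$.

So the system is feasible for each finite subfamily. By induction using \eqref{eq:swap} and
$\Gamma\ge0$, every solution assigns at most $3KL-2K$ to a tree with $L$ leaves, empty
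leaves included. Thus every finite set of our constraints can be satisfied in the compact
space $[0,3K2^H]^{\cT_H}$. The constraints are closed, so they can all be satisfied at once.
\end{proof}

We prove Theorem~\ref{thm:upper} first on the sample and then on the distribution. Its
hypothesis reads $n\ge H\Lambda K$.

\begin{lemma}\label{lem:emp}
Let $|S|=n\ge H\Lambda K$ and $|S'|=m$. Let Algorithm~\ref{alg} choose $\pi$ on $S$ and
$\pi'$ on $S'$, with predictors $p$ and $p'$. Then $\Lambda\Gamma(\pi)\le2n$ and
$\Lambda\Gamma(\pi')\le n+m$. Moreover, for all $C$ and $\sigma$,
\begin{align}
 \frac\alpha n\sum_{S\cap C}\|p(x)-p'(x)\|^2&\le2\,\dist_C(S,S')+\frac{36(1+m/n)}H,
 \label{eq:emp1}\\
 \frac1n\sum_{S\cap C}\big(\ell(p(x),y)-\ell(p_{\pi^\sigma}(x),y)\big)&\le\frac8H.
 \label{eq:emp2}
\end{align}
\end{lemma}

\begin{proof}
Comparison with a one-leaf tree gives $\Lambda\Gamma(\pi')\le m+\Lambda K+1\le m+n$, and
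likewise for $\pi$.

Since $|\psi_y|\le1$ on $\cZ$, any $a,a',u,u'\in\cZ$ with $a'-a=\tau(u-u')$ and
$0\le\tau\le1/H$ satisfy
\begin{equation}\label{eq:lip}
 |\ell(a',y)-\ell(a,y)|\le4\tau+2\tau\le6/H .
\end{equation}
For annotated trees $T,T'$, annotate the root of $U=\langle C;T,T'\rangle$ with a fixed
$h_0\in\cP$. For $x\in C$ and $1\le j\le H$ we have $U^{(j)}(x)=T^{(j-1)}(x)$, and so
\begin{equation}\label{eq:shift}
 \sum_{j=0}^HU^{(j)}(x)-\sum_{j=0}^HT^{(j)}(x)=h_0(x)-T^{(H)}(x).
\end{equation}
The same holds with $T'$ in place of $T$ when $x\notin C$.

Let $\langle C;\pi,\pi'\rangle$ be the law of $\langle C;T,T'\rangle$ for independent
$T\sim\pi$ and $T'\sim\pi'$, and set
\[
 \pi_1=\tfrac12\pi+\tfrac12\langle C;\pi',\pi\rangle,\qquad
 \pi_2=\tfrac12\pi'+\tfrac12\langle C;\pi,\pi'\rangle,\qquad\bar p=\tfrac12(p+p').
\]
By \eqref{eq:swap}, $\Gamma(\pi_1)+\Gamma(\pi_2)\le\Gamma(\pi)+\Gamma(\pi')+K$. By
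\eqref{eq:lip} and \eqref{eq:shift}, up to $6/H$ per example, $\pi_1$ has the loss of
$\bar p$ inside $C$ and the loss of $p$ outside $C$. The same is true of $\pi_2$ with $p'$
in place of $p$. Add the inequalities $F_S(\pi)\le F_S(\pi_1)+1$ and
$F_{S'}(\pi')\le F_{S'}(\pi_2)+1$. The losses outside $C$ cancel, leaving
\[
 0\le\sum_{S\cap C}\big(\ell(\bar p,y)-\ell(p,y)\big)
 +\sum_{S'\cap C}\big(\ell(\bar p,y)-\ell(p',y)\big)+\frac{6(n+m)}H+\Lambda K+2 .
\]
Put $\Delta=\ell(p',y)-\ell(p,y)\in[-1,1]$. The form of $\ell$ gives
\[
 \ell(\bar p,y)-\ell(p,y)=\frac\Delta2-\frac\alpha4\|p-p'\|^2,\qquad
 \ell(\bar p,y)-\ell(p',y)\le-\frac\Delta2 .
\]
The terms $\pm\Delta/2$ cancel on the examples common to $S$ and $S'$, and the other
examples contribute at most $n\,\dist_C(S,S')/2$. Since $\Lambda K+2\le3n/H$, this proves
\eqref{eq:emp1}.

For \eqref{eq:emp2}, compare $\pi$ with the law of $\langle C;T^\sigma,T\rangle$ for
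$T\sim\pi$. The measure $\Gamma$ ignores annotations, so \eqref{eq:swap} with $T'=T$ shows
that this forest has complexity at most $\Gamma(\pi)+K$. Up to $6/H$ per example, it has
the loss of $p_{\pi^\sigma}$ inside $C$ and the loss of $p$ outside $C$. The sum in
\eqref{eq:emp2} is therefore at most $6n/H+\Lambda K+1\le8n/H$.
\end{proof}

\begin{lemma}\label{lem:uc}
Let $n\ge d$, and fix $\phi:\cZ^4\times Y\to[-4,4]$ that is affine in each of its first
four arguments. With probability at least $1-e^{-H}$ over $n$ i.i.d.\ examples, for all
forests $\pi_1,\dots,\pi_4$ and all $C\in\cC$, the empirical and true means of
$\phi(p_{\pi_1}(x),\dots,p_{\pi_4}(x),y)\one_C$ differ by
\[
 O\Big(\frac1H\Big(1+\frac\Lambda n\sum_{i=1}^4\Gamma(\pi_i)\Big)\Big).
\]
\end{lemma}

\begin{proof}
We use a standard bound \citep[Chapter~26]{ssbd}. If a class of $[-4,4]$-valued functions
has at most $M$ restrictions to any $n$ examples, then with probability $1-\delta$ all its
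empirical means are within $O(\sqrt{\ln(2M/\delta)/n})$ of the true means.

Let $\cF_k$ be the functions computed by trees with at most $k$ leaves and a member of $\cP$
at each leaf. There are at most $4^k$ shapes, and each test has at most $(en/d)^d$
restrictions by the Sauer--Shelah lemma. So the functions $\phi(f_1,\dots,f_4,y)\one_C$ with
$f_i\in\cF_k$ have $\ln M=O(k(d\ln(en/d)+\ln|\cP|))$. Take $\delta=(2e)^{-H}$ and a union
bound over $k\le2^H$. The squared deviation at level $k$ is
\[
 O\Big(\frac{kd\ln(en/d)+k\ln|\cP|+H}n\Big)=O\Big(\frac{1+k\Lambda/n}{H^2}\Big).
\]
Indeed, $\ln(en/d)=O(H)$ if $n\le d8^H$, and otherwise $kd\ln(en/d)/n=O(H4^{-H})$. The
deviation is thus $O((1+k\Lambda/n)/H)$.

Now draw independent $T_i\sim\pi_i$ and uniform $j_i\in\{0,\dots,H\}$, and let
$f_i=T_i^{(j_i)}$. After removing the tests that have a child with an empty cell, we see
that $f_i\in\cF_k$ for $k=\max_i|T_i|\le\min\{2^H,\sum_i\Gamma(T_i)\}$. The expectation of
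$\phi(f_1,\dots,f_4,y)$ over these draws is $\phi(p_{\pi_1},\dots,p_{\pi_4},y)$. Averaging
the deviation bound proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (i), apply Lemma~\ref{lem:uc} with $\phi=(a_1-a_2)\cdot(a_3-a_4)$ to the forests
$\pi,\pi',\pi,\pi'$. This $\phi$ ignores the label, so the good event depends only on
$x_1,\dots,x_n$. The complexity bounds in Lemma~\ref{lem:emp} make the deviation
$O((1+m/n)/H)$, and \eqref{eq:emp1} gives the claim. For (ii), use
$\phi=\alpha\,a_1\cdot a_2+\psi_y(a_1)$, the identity $\Gamma(\pi^\sigma)=\Gamma(\pi)$, and
\eqref{eq:emp2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:omni}]
Let $\cZ$ be the simplex on $V$, let $\cP$ be the constant maps to its vertices, and let
\[
 \ell(a,y)=(1-\alpha)\sum_{v\in V}a_v(v-y)^2+\alpha\|a\|^2,\qquad\alpha=1/k^2 .
\]
Part (i) follows from Theorem~\ref{thm:upper}(i), the bound
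$\|a\|_1\le\sqrt{k+1}\,\|a\|$, and the Cauchy--Schwarz inequality. Post-processing cannot
increase total variation distance.

For (ii), identify $\cP$ with $V$. Then $p_{\pi^\sigma}(x)$ is the law of
$\sigma(\mathbf v)$, and Theorem~\ref{thm:upper}(ii) gives
\[
 \bE\big[((\mathbf v-y)^2-(\sigma(\mathbf v)-y)^2)\one_C\big]\le O(1/k^2).
\]
Let $\sigma(v)$ be a point of $V$ nearest to $\bar y_v=\bE[y\mid\mathbf v=v,\,x\in C]$. This
yields $\bE[(\mathbf v-\bar y_{\mathbf v})^2\one_C]=O(1/k^2)$, and Cauchy--Schwarz gives
multicalibration. The function $y\mapsto L(a^*(v),y)-L(a,y)$ extends to an affine function
that is nonpositive at $v$ and has slope in $[-2,2]$. Hence the regret on $C$ is at most
twice the calibration error.

For the last claim, accept when $\mathbf v\ge1/2$. Take $k$ to be a large constant and $H$
to be a large multiple of $\eps^{-2}$. Then (i) gives action robustness, and (ii) with
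$C=X$ bounds the expected regret by $O(1/k)+e^{-H}\le1/50$.
\end{proof}

\subsection{Section~\ref{sec:char}: Lower Bounds}

A \emph{population} is a finite set $D\subseteq X$ with a label $y(x)\in\{0,1\}$ for each
point. Fix an algorithm $\cA$, a rate $\rho\in(0,1]$, and a statistic
$\phi:[0,1]\times\{0,1\}\to[0,1]$. Let $S_D$ consist of $N\sim\mathrm{Poisson}(\rho|D|)$
independent uniform examples from $D$, and define
\[
 \Psi(D)=\bE\sum_{x\in D}\phi\big(\cA(S_D)(x),y(x)\big).
\]
When the labels are random, the expectation includes them. Small samples contribute little,
because
\begin{equation}\label{eq:small}
 |D|\Pr[N<n_0]=\rho^{-1}\,\bE\big[N\,\one[N\le n_0]\big]\le n_0/\rho .
\end{equation}

\begin{lemma}\label{lem:transport}
Suppose that for every population $D$, every $C\in\cC$ and every $n\ge n_0$, a sample $S$ of
$n$ uniform examples from $D$ satisfies
\begin{equation}\label{eq:hyp}
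 \Big|\,\bE\sum_{x\in D\cap C}\big(\phi(\cA(S)(x),y(x))-\phi(\cA(S\cap C)(x),y(x))\big)\Big|
 \le\eta|D| .
\end{equation}
Then
\begin{equation}\label{eq:add}
 |\Psi(D)-\Psi(D\cap C)-\Psi(D\setminus C)|\le2\eta|D|+n_0/\rho .
\end{equation}
Moreover, take any $\theta\in[0,1]$ and any network of width $W$ and depth $H$ with $R$
routes. There are sets $D_{i,0}$ and $D_{i,H}$ for $i\in[W]$, with
$\sum_i|D_{i,0}|=\sum_i|D_{i,H}|=R$, for which the following holds. Give all points of
$D_{i,0}$ one common $\mathrm{Ber}(\theta)$ label, and give the points of $D_{i,H}$
independent $\mathrm{Ber}(\theta)$ labels. Then $\Psi_t=\sum_i\Psi(D_{i,t})$ satisfies
\[
 |\Psi_H-\Psi_0|\le H\,(4\eta R+2Wn_0/\rho).
\]
\end{lemma}

\begin{proof}
By Poisson thinning, $S_D\cap C$ has the law of $S_{D\cap C}$. Condition on $N$. Use
\eqref{eq:hyp} for $C$ and its complement when $N\ge n_0$, and use \eqref{eq:small}
otherwise. This proves \eqref{eq:add}.

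For each route, choose one individual who follows it. Let $D_{i,t}$ consist of the
individuals chosen for the routes that are on wire $i$ at time $t$. These individuals are
distinct, because an individual and its wire at time $t$ determine the route. So
$\sum_i|D_{i,t}|=R$. Label $D_{i,t}$ by drawing an independent $\mathrm{Ber}(\theta)$ label
for each leaf of $T^-_{i,t}$. For $t=0$ and $t=H$, these are the labelings in the statement.

At a gate $(\{i,j\},C)$ in layer $t$, we have
\[
 D_{i,t}\cap C=D_{j,t-1}\cap C,\qquad D_{i,t}\setminus C=D_{i,t-1}\setminus C,
\]
and the same with $i$ and $j$ exchanged. By \eqref{eq:back}, the labels on the two sides of
each identity have the same law. Apply \eqref{eq:add} to the two incoming and the two
outgoing populations. The gate changes the total by at most
$4\eta(|D_{i,t}|+|D_{j,t}|)+4n_0/\rho$. Each layer has at most $W/2$ gates, and summing over
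the layers finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Predictions.} Take $\phi(p,y)=|p-y|$ and $\rho=\theta=1/2$. Strong robustness with
$S'=S\cap C$ gives \eqref{eq:hyp} with $\eta=2\sqrt\eps\ge\sqrt{2\eps}+\eps$. Since the
algorithm competes with both constants, \eqref{eq:small} gives $\Psi(D)\le\eta|D|+2n_0$
when all labels of $D$ are equal. Suppose instead that the labels are independent. Each
point is absent from the sample with probability $e^{-1/2}$, and then its expected error is
$1/2$. So $\Psi(D)\ge0.3|D|$. Lemma~\ref{lem:transport} yields
\[
 0.3R\le(4H+1)\eta R+(4H+2)Wn_0\le0.1R+6HWn_0 .
\]
Thus $n_0\ge R/(30HW)$ for every network of depth $H$.

\emph{Actions.} Take $\phi(q,y)=q$, $\rho=1/50$ and $\theta=3/4$. Action robustness gives
\eqref{eq:hyp} with $\eta=3\eps$. If all labels are $0$, usefulness and \eqref{eq:small}
give $\Psi(D)\le0.02|D|+50n_0$. Hence $\Psi_0\le0.76R+50Wn_0$.

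Now let the labels of $D$ be independent. By comparison with accepting everyone, the
expected number of errors on $D$ is at most $0.27|D|+50n_0$. A point $x$ that is absent from
the sample has conditional error probability $\frac14+\frac12(1-q(x))\le\frac34$, and each
point is present with probability at most $\rho$. So the expected number of errors is at
least
\[
 \tfrac14|D|+\tfrac12\big(|D|-\Psi(D)\big)-\tfrac34\rho|D| .
\]
Together these give $\Psi(D)\ge0.93|D|-100n_0$. Lemma~\ref{lem:transport} yields
\[
 0.17R-150Wn_0\le12\eps HR+100HWn_0\le0.12R+100HWn_0 .
\]
Thus $n_0\ge R/(5000HW)$.

\emph{Infinite VC dimension.} Let $D$ be a shattered set with independent
$\mathrm{Ber}(\theta)$ labels. For each labeling, apply \eqref{eq:add} with a group that
separates the two labels, and then average. For predictions this gives
$\Psi(D)\le3\eta|D|+6n_0$. For actions it gives $\Psi(D)\le(0.76+2\eta)|D|+100n_0$. When
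$|D|$ is large, each contradicts the corresponding lower bound on $\Psi(D)$ above.
\end{proof}

\subsection{Section~\ref{sec:class}}

\begin{proof}[Proof of Lemma~\ref{lem:baker}]
Use $2^t$ wires and start $x_{ij}$ on wire $j$. We maintain that after $2s$ layers, each
wire holds the points of one rectangle $I\times J$, where $I$ and $J$ are dyadic intervals
of lengths $2^{t-s}$ and $2^s$. Pair the wires that hold $I\times J_0$ and $I\times J_1$,
where $J_0$ and $J_1$ are the lower and upper halves of a dyadic interval $J$. A gate with
group $B_{\max J_0}$ gathers $I\times J$ on one wire. Next use a gate with group
$A_{\max I_0}$ on the same pair, where $I_0$ is the lower half of $I$. This separates
$I_0\times J$ from $(I\setminus I_0)\times J$. After $2t$ layers, the first wire of
$x_{ij}$ determines $j$ and its last wire determines $i$. So there are at least $4^t$
routes.
\end{proof}

To prove Lemma~\ref{lem:overlay}, we need some terminology. Let $L$ be a set of leaves of a
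tree. A \emph{$0$-skeleton} for $L$ is a leaf in $L$. A \emph{$q$-skeleton} is an internal
node together with a $(q-1)$-skeleton in each of its two subtrees. We use two standard
facts \citep{bhaskar,hodges}.
\begin{enumerate}
\item[(F1)] \emph{If the tree has depth at most $h$ and $L$ has no $q$-skeleton, where
$q\ge1$, then $|L|\le(h+1)^{q-1}$.} One subtree of the root has no $(q-1)$-skeleton, so
induction gives $|L|\le\sum_{i<q}\binom hi$.
\item[(F2)] \emph{If the internal nodes of a $q$-skeleton are colored with $b$ colors, then
it contains a monochromatic $\lceil q/b\rceil$-skeleton.} Consider the sum over colors of
the largest height of a skeleton of that color. At a node of color $\gamma$, this sum
exceeds the sum on the side where the height for $\gamma$ is smaller. So the sum is at
least $q$.
\end{enumerate}
The next lemma extracts an order from a skeleton. We will need both that its groups lie on
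a single branch and that it serves many points at once.

\begin{lemma}\label{lem:chain}
For all $s,r\ge1$ there is $q=q(s,r)\ge1$ with the following property. Suppose that each
leaf $w$ of a $q$-skeleton has designated points $z_{w,1},\dots,z_{w,s}$ in its cell. Then
the skeleton has internal nodes $v_1,\dots,v_r$, each strictly below the previous one, and
leaves $w_1,\dots,w_r$ such that
\[
 z_{w_j,i}\in G_k\iff j\le k\qquad\text{for all }j,k\in[r]\text{ and }i\in I .
\]
Here $G_k$ is the group tested at $v_k$ or its complement, and $I\subseteq[s]$ has size at
least $s/2$.
\end{lemma}

\begin{proof}
We run $r2^s$ rounds. In round $j$, choose any leaf $w_j$ of the current skeleton. Color
each internal node by the vector in $\{0,1\}^s$ that records which of the points
$z_{w_j,i}$ lie in its group. By (F2), pass to a monochromatic skeleton, with color
$\gamma_j$ and root $v_j$. Let $b_j$ be the majority bit of $\gamma_j$, with ties broken
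toward $1$. Continue with the half of this skeleton on the side where the test at $v_j$ has
outcome $1-b_j$. A round takes the height from $q'$ to $\lceil q'/2^s\rceil-1$, so all
rounds can be completed if $q$ is large enough.

Keep $r$ rounds that have the same color $\gamma$, and renumber them. Let $b$ be the
majority bit of $\gamma$, and let $I$ be the set of coordinates where $\gamma$ equals $b$.
Fix $i\in I$. If $j\le k$, then $v_k$ belongs to the monochromatic skeleton of round $j$,
so its test has outcome $b$ on $z_{w_j,i}$. If $j>k$, then $w_j$ lies on the $1-b$ side of
$v_k$, so the outcome is $1-b$. Complement the groups if $b=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlay}]
By removing redundant tests, we may assume that all cells of $T$ and of $T'$ are nonempty.
Set $r=2g$, $q_1=q(1,r)$ and $q_2=q(r,g)$. A \emph{chain} is a sequence of $r$ internal
nodes of $T$, each strictly below the previous one, together with a choice $G_k$ of the
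group at the $k$th node or its complement. Choosing the lowest node first shows that there
are at most $|T|(2h)^r$ chains. A leaf $w$ of $T'$ \emph{realizes} a chain if its cell
contains points $z_{w,1},\dots,z_{w,r}$ with $z_{w,i}\in G_k\iff i\le k$. We count
realizations in two ways.

\emph{Each chain is realized by at most $(h+1)^{q_2}$ leaves.} Otherwise, by (F1), the
leaves that realize it have a $q_2$-skeleton in $T'$. Lemma~\ref{lem:chain} gives groups
$B_1,\dots,B_g$, leaves $w_1,\dots,w_g$ and indices $i_1<\dots<i_g$ with
$z_{w_j,i_a}\in B_k\iff j\le k$. Setting $A_k=G_{i_k}$ and $x_{aj}=z_{w_j,i_a}$ gives a
$g$-grid, a contradiction.

\emph{A leaf that meets many cells realizes many chains.} Fix a leaf $w$ of $T'$, and let
$L_w$ be the set of leaves of $T$ whose cells meet the cell of $w$. Call a node of $T$
\emph{rich} if its subtree contains a $q_1$-skeleton for $L_w$. Let $a_w$ be the number of
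rich nodes with no rich child. The subtrees of these nodes are disjoint. Apply
Lemma~\ref{lem:chain} with $s=1$ in each of them, choosing the designated points inside the
cell of $w$. This shows that $w$ realizes at least $a_w$ chains. Every rich node is internal
and lies on the path from the root to one of these $a_w$ nodes, so there are at most $ha_w$
rich nodes. Deleting them leaves at most $ha_w+1$ subtrees, none of which contains a
$q_1$-skeleton. By (F1), $|L_w|\le(a_w+1)(h+1)^{q_1}$.

The two counts give $\sum_wa_w\le|T|(2h)^r(h+1)^{q_2}$, and hence
\[
 \sum_w|L_w|\le(h+1)^{q_1}\big(|T'|+|T|(2h)^r(h+1)^{q_2}\big).
\]
We may take $c_g=q_1+q_2+2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{The family.} Fix $k\ge1$. For $0<t<2^k$, let $2^{\nu(t)}$ be the largest power of two
that divides $t$. Set
\[
 Q=\prod_{0<t<2^k}\bZ_{2^{\nu(t)}},\qquad U=\prod_{j=0}^{k-1}\bZ_{2^j},\qquad X_k=Q\times U .
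\]
A point $(s_0,u)\in X_k$ has the trajectory $s_t=s_{t-1}+u_{\nu(t)}e_t$, where $e_t$ is the
$t$th unit vector of $Q$. The \emph{basic groups} at time $t$ are
\[
 E_{t,s,a}=\{(s_0,u):s_{t-1}=s,\ u_{\nu(t)}=a\},
\]
and for each $t$ they partition $X_k$. Let $X$ be the disjoint union of the sets $X_k$. Let
$\cC$ consist of all basic groups, their complements, $X$ and $\emptyset$.

\emph{Many routes.} Use two banks of wires, each indexed by $Q$. Step $t$ has one layer for
each $a\in\bZ_{2^{\nu(t)}}$. For every $s$, this layer joins wire $s$ of bank
$(t-1)\bmod2$ to wire $s+ae_t$ of the other bank, using the group $E_{t,s,a}$. Start
$(s_0,u)$ on wire $s_0$ of bank $0$. It moves exactly once in step $t$, from $s_{t-1}$ to
$s_t$, so its route determines $(s_0,u)$. The depth is $\sum_t2^{\nu(t)}=k2^{k-1}$. Hence
\[
 K_\cC(k2^{k-1})\ge|U|/2=2^{k(k-1)/2-1},
\]
and $K_\cC(H)\ge2^{\Omega(\log^2H)}$ by monotonicity.

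\emph{Shared groups form almost dyadic intervals.} Suppose that two points with variables
$u$ and $u'$ share a basic group at time $t_0$. Let $l<t_0<r$ be the nearest times at which
$u_{\nu(t)}\ne u'_{\nu(t)}$, with $l=0$ or $r=2^k$ if there is no such time on that side.
Coordinate $t$ of the state changes only in step $t$. So the two states differ in
coordinate $r$ from time $r$ onward, and in coordinate $l$ before time $l$. It follows that
the points share a basic group exactly at the times in the open interval $(l,r)$.

If $l>0$, the time $l+2^{\nu(l)+1}$ has the same value of $\nu$ as $l$, so it does not lie
in $(l,r)$. Thus $2^{\nu(l)}\ge(r-l)/2$. Symmetrically, $2^{\nu(r)}\ge(r-l)/2$ if $r<2^k$.
In all cases, both endpoints are multiples of the least power of two
$\lambda\ge(r-l)/2$.

We claim that no three such intervals around a common time $t_0$ are pairwise incomparable.
Otherwise, let $I$ be the shortest and let $\lambda$ be its parameter. All six endpoints are
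multiples of $\lambda$. Each of the other two intervals has an endpoint strictly inside
$I$, and at most one multiple of $\lambda$ lies strictly inside $I$. So these two intervals
share an endpoint. Since both contain $t_0$, they are nested, a contradiction.

\emph{No $6$-grid.} Suppose that there is one. None of $A_1,\dots,A_5$ is $X$ or
$\emptyset$, so three of them are basic or three are complements of basic groups. In either
case there are basic groups $E_1,E_2,E_3$ and three rows of the grid such that the points
of the $a$th row lie in $E_{a'}$ exactly when $a'\le a$. The columns give basic groups
$F_1,F_2,F_3$ in the same way. Let $z_{ab}$ be the nine resulting points. The point
$z_{33}$ lies in all six groups. Each of $z_{13},z_{22},z_{31}$ shares $E_1$ with $z_{33}$,
and the collections of groups that they share with $z_{33}$ are pairwise incomparable. This
contradicts the claim.

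The remaining assertions follow from Theorems~\ref{thm:gap} and~\ref{thm:char}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
(i) Let $w=2H^2$, and let $T$ have depth at most $H$. For an internal node $v$ and a set
$D$, intersect the cells of the two children of $v$ with $D$, and let $m_D(v)$ be the
smaller of the two ranks. Define
\[
 \Phi_D(T)=\sum_{v:\,m_D(v)\ge0}w^{m_D(v)},\qquad\Phi=\Phi_X .
\]
Then $|T|\le1+\Phi(T)$. Fix $C\in\cC$. Both $m_C(v)$ and $m_{X\setminus C}(v)$ are at most
$m_X(v)$. If the cell of $v$ has rank $s\ge0$, then one of them is at most $s-1$, by the
definition of rank. Therefore
\[
 \Phi_C(T)+\Phi_{X\setminus C}(T)\le\Phi(T)+\sum_{s=1}^rN_sw^{s-1},
\]
where $N_s$ counts the internal nodes whose cells have rank at least $s$. Let $M_s$ count
the nodes with $m_X(v)\ge s$. The nodes whose cells have rank at least $s$ form a rooted
subtree with $M_s+1$ leaves, so $N_s\le H(M_s+1)$. Summing geometric series gives
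\[
 \sum_{s=1}^rN_sw^{s-1}\le\frac Hw\sum_{s=1}^rw^s(M_s+1)
 \le\frac{2H}w\big(\Phi(T)+w^r\big)=\frac{\Phi(T)+w^r}H .
\]
We also have $\Phi([C;T,T'])\le w^r+\Phi_C(T)+\Phi_{X\setminus C}(T')$. Let $\bar\Phi_t$ be
the average of $\Phi(T^-_{i,t})$ over the wires of a network. By \eqref{eq:back},
\[
 \bar\Phi_t\le(1+1/H)(\bar\Phi_{t-1}+w^r),\qquad\bar\Phi_0=0 .
\]
So $\bar\Phi_H\le eHw^r$, and there are at most $1+eHw^r\le4Hw^r$ routes per wire.

(ii) We compute and then uncompute the tests, as in \citet{bennett}. Replace each wire $i$
by the wires $(i,z)$ for $z\in\{0,1\}^b$, and let $(i,0)$ play the role of $i$. Consider a
gate on $\{i,j\}$ with group $f(C_1,\dots,C_b)$. On the copies of $i$ and $j$, use $b$
layers, of which the $a$th flips $z_a$ when $x\in C_a$. Use one more layer, with the group
$X$, to swap $(i,z)$ and $(j,z)$ for all $z$ with $f(z)=1$. Then repeat the first $b$
layers, which restores $z=0$. Distinct routes of the original network give distinct routes
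of the new one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
By Lemma~\ref{lem:baker}, a polynomial bound on $K_\cC$ excludes large grids, and so implies
$d<\infty$. By Theorem~\ref{thm:char}, it therefore suffices to bound $K_\cC$.

If $\rk(X)\ge r$, there is a complete tree of depth $2r$ in which all cells are nonempty.
This says that the dual class of $\cC$ has Littlestone dimension at least $2r$. A class has
finite Littlestone dimension if and only if its dual does \citep{bhaskar}. So the first case
follows from Theorem~\ref{thm:poly}(i).

For the second case, compute ranks with respect to the basic groups and their complements.
We claim that $\rk(D)$ is at most the number of the $k$ categorical attributes that are not
constant on $D$. Two laminar groups always leave one of their four parts empty. So if two
groups divide $D$ into four nonempty parts, one of them tests a nonconstant categorical
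attribute, and this attribute is constant on two of the parts. The claim follows by
induction. Thus $\rk(X)\le k$, and Theorem~\ref{thm:poly} gives $K_\cC(H)=O(H^{2k+1})$.

For the lower bound, fix an integer $\beta\ge2$ and use two banks of wires indexed by
$\bZ_\beta^k$, as in the proof of Theorem~\ref{thm:sharp}. Step $i$ has $\beta$ layers.
Layer $a$ joins each wire $s$ of the current bank to wire $s+ae_i$ of the other bank, using
the group $\{x:x_i=a\}$. At least $\beta^k$ routes start from each wire of the first bank,
so $K_\cC(k\beta)\ge\beta^k/2$.
\end{proof}

\end{document}
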